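\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nt}{\lfloor Nt\rfloor}

\title{A Liouville Theorem for Deep Fourier Networks, and Global Convergence of SGD with One Additional Trainable Scalar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD), without regularization or injected noise, for wide fully connected networks with the activation $(\cos z,\sin z)$ and any fixed number $L\geq2$ of hidden layers. The initialization is Gaussian, the scaling is the feature-learning (maximal update) one, and every layer is trained on the squared loss. Inputs have unit norm and labels are bounded. We prove a Liouville theorem: to leading order, the log-likelihood ratio between the trained and the initial weights is bounded by a weighted sum of the increments of the squared weight norms. Consequently, SGD can remain above the Bayes risk only if this sum grows without bound. We then add one trainable scalar, which sets the gains of the layers through an explicit formula. With this scalar, SGD reaches the Bayes risk for every data distribution, as first the width and then the training time tend to infinity. No assumption is made on the trajectory or on the regression function. On a finite training set the convergence is exponential in time.
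\end{abstract}

\section{Introduction}

Deep neural networks are fitted by running stochastic gradient descent (SGD) on a non-convex objective, and their hidden features change substantially while this happens. Mean field theory aims to explain why the procedure nevertheless succeeds when the layers are wide. It was first developed for one hidden layer \cite{CB,MMN} and then for several \cite{SS,AOY,NP,YH}.

Sirignano and Spiliopoulos \cite{SS} derived a mean field limit for networks with two hidden layers. Their Theorem 3.4 states that the limit attains zero loss under two hypotheses on its long-time behavior: the distribution of the weights converges, and the limiting distribution has a density. The second hypothesis keeps the hidden units from collapsing onto a small set. Analyticity of the activation then makes the features rich enough to detect any error. Neither hypothesis is verified there.

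This paper starts from the density hypothesis. A density is lost when the training map contracts volume, and Liouville's formula says that the rate of contraction is the Laplacian of the loss. We show that for deep networks with Fourier activations this rate is, to leading order in the width, a total derivative in time. The accumulated contraction can therefore be read off from the current parameters. This leads to global convergence theorems which assume neither convergence of the weights nor regularity of a limit.

Let $\sigma(z)=(\cos z,\sin z)$. We consider the network with $L$ hidden layers of width $N$ given by $H^0=x$ and
\begin{align}
Z^\ell&=\gamma_\ell W^\ell H^{\ell-1}, &&\ell=1,\dots,L+1,\notag\\
H^\ell&=N^{-1/2}\big(\sigma(Z^\ell_1),\dots,\sigma(Z^\ell_N)\big), &&\ell=1,\dots,L,\notag\\
g(x;\theta)&=N^{-1/2}Z^{L+1}.\label{Eq:Net}
\end{align}
Here $W^1\in\R^{N\times d}$, $W^2,\dots,W^L\in\R^{N\times 2N}$ and $W^{L+1}\in\R^{1\times2N}$. Networks with this activation in every layer are used in \cite{LSM}. The gains $\gamma_\ell$ are functions of a single number $u$:
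\begin{equation}\label{Eq:Gains}
\gamma_0=1,\qquad \gamma_{\ell+1}=\exp\Big(u+\frac{\gamma_\ell^2-1}{2}\Big),\qquad u=\sqrt{\frac{\eta}{N}}\;\xi .
\end{equation}
The constant $\eta\geq0$ is fixed. The parameters are $\theta=(W,\xi)$, where $W=(W^1,\dots,W^{L+1})$ and $\xi\in\R$. All of them are trained by
\begin{equation}\label{Eq:SGD}
\theta_{k+1}=\theta_k+\big(y_k-g(x_k;\theta_k)\big)\nabla_\theta g(x_k;\theta_k),
\end{equation}
where $(x_k,y_k)$ are samples from a distribution $\pi$. One unit of time consists of $N$ steps.

If $\eta=0$, all gains equal one and $\xi$ plays no role. We call this the \emph{plain network}. If $\eta>0$, the network has one more effective parameter, $u$, which starts near zero and has learning rate $\eta/N$. Our results are as follows.
\begin{itemize}
\item Outside an event of vanishing probability, the law of the trained weights is at most $e^{NS+o(N)}$ times the Gaussian law. The quantity $S$ is an explicit function of the current and initial parameters (Theorem \ref{T:Liouville}).
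\item For every $\eta>0$, SGD reaches the Bayes risk up to any prescribed error, in a time independent of the width (Theorem \ref{T:Global}).
\item For the plain network, the same holds unless a weighted sum of squared weight norms grows without bound (Theorem \ref{T:Plain}).
\end{itemize}
In both cases the features of every hidden layer move by an amount of order one, provided the regression function is not zero (Proposition \ref{P:Features}).

Let us compare this with earlier work. Nguyen and Pham \cite{NP} prove global optimality at any depth for specially correlated initializations, assuming that the trajectory converges. In the maximal update scaling of Yang and Hu \cite{YH}, which we use, Chen, Yang, Zhao and Gu \cite{CYZG} show that the features remain linearly independent at each finite step. They deduce that the errors vanish if the weights stop changing after finitely many steps. Chen, Vanden-Eijnden and Bruna \cite{CVB} need no convergence assumption, but treat finite training sets and train only one layer. Results in the kernel scaling \cite{JGH,COB} concern features that do not move in the limit. These works allow more general activations than ours. We are not aware of an earlier unconditional theorem on the population risk of noiseless SGD for a fully trained, fully connected network of arbitrary depth in a feature-learning scaling.

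Several of our ingredients have precedents. The closest is the work of Tsipory, Gaash, Harel, Srebro and Soudry \cite{TGHSS}, who use a change of measure to carry an exponentially likely property of the initialization to later times. They treat regularized Langevin dynamics on a finite training set and obtain convergence to a positive loss floor, with applications to the standard and kernel scalings. Their change of measure comes from the injected noise and its Gibbs distribution, neither of which is present in (\ref{Eq:SGD}). Duvenaud, Maclaurin and Adams \cite{DMA} track the entropy of SGD through Jacobian determinants. Panigrahy, Rahimi, Sachdeva and Zhang \cite{PRSZ} use eigenfunctions of the Laplacian to exclude local minima of shallow networks. Liang, Sun, Lee and Srikant \cite{LSLS} remove bad local minima from a landscape by adding one neuron. Such constructions can move the minima to infinity \cite{SK}, so they do not by themselves imply that training converges.

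Section \ref{S:Main} states the results. Section \ref{S:Global} deduces global convergence from the Liouville theorem and a lower bound on the gradient. Section \ref{S:Discussion} discusses the scaling and the limitations. Sections \ref{S:Liouville} and \ref{S:Gradient} prove the Liouville theorem and the gradient bound, and Section \ref{S:Conclusions} concludes. The Appendix proves that the features move.

\section{Main Results}\label{S:Main}

The following assumption is in force everywhere.

\begin{assumption}\label{A:Main}\leavevmode
\begin{itemize}
\item The dimension $d\geq2$, the depth $L\geq2$ and the constant $\eta\geq0$ do not depend on $N$.
\item The samples $(x_k,y_k)$ are i.i.d.\ with a fixed law $\pi$ on $\Sp^{d-1}\times[-1,1]$.
\item The coordinates of $\theta_0$ are independent standard Gaussians, independent of the samples.
\end{itemize}
\end{assumption}

Any compactly supported data can be put in this form. One rescales the labels and applies the injective map $x\mapsto(x,\sqrt{\rho^2-|x|^2})/\rho$ with $\rho$ large.

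We write $\pi$ also for the law of the input, and set $f(x)=\E[y_0\mid x_0=x]$. The squared-error risk minus the Bayes risk is
\[
\cE(\theta)=\frac12\int\big(f(x)-g(x;\theta)\big)^2\pi(dx).
\]
We abbreviate $\cE_k=\cE(\theta_k)$ and $\nabla\cE_k=\nabla\cE(\theta_k)$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and operator norms by $\|\cdot\|$. ``With high probability'' means with probability tending to one as $N\to\infty$. Define the convex set
\[
\cK_A=\big\{\theta:\ \|W^\ell\|\leq A\sqrt N\text{ for all }\ell,\ |\xi|\leq A\sqrt N\big\}.
\]
We begin with an energy inequality, which is proved in Section \ref{SS:Apriori}.

\begin{lemma}\label{L:Energy}
Fix $T>0$ and let $A=5+\sqrt T$. With high probability, for all $0\leq j\leq k\leq NT$ we have $\theta_k\in\cK_A$,
\begin{equation}\label{Eq:Energy}
\cE_k+\sum_{i=j}^{k-1}|\nabla\cE_i|^2\leq\cE_j+3N^{-1/4}\leq1,
\qquad
|\theta_k-\theta_j|\leq\sum_{i=j}^{k-1}|\nabla\cE_i|+2N^{1/4}.
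\end{equation}
\end{lemma}

Let $m$ be the product of the standard Gaussian measure in $W$ and Lebesgue measure in $\xi$. Define
\begin{equation}\label{Eq:S}
S_k=\frac1{2N}\sum_{\ell=1}^{L+1}\ell\,\big(|W^\ell_k|^2-|W^\ell_0|^2\big)\quad\text{if }\eta=0,
\qquad
S_k=\frac{u_k-u_0}{\eta}\quad\text{if }\eta>0 .
\end{equation}

\begin{theorem}[Liouville theorem]\label{T:Liouville}
For every $T>0$ there are a constant $K$ and events $\Omega_N$ with $\PP(\Omega_N)\to1$ such that, for every $k\leq NT$ and every Borel set $\cB$ of parameters,
\begin{equation}\label{Eq:Liouville}
\E\big[\one_{\Omega_N}\one_{\cB}(\theta_k)\,e^{-NS_k}\big]\leq e^{K\sqrt N}m(\cB).
\end{equation}
\end{theorem}

Thus, while $S_k\leq M-1$, training does not enter a given set of measure $e^{-MN}$. The horizon $T$ affects only the term of lower order. This is what makes the estimate useful for long times.

\begin{theorem}[Global convergence]\label{T:Global}
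Let $\eta>0$. For every $\epsilon\in(0,1)$ there is $T_\epsilon<\infty$, depending on $\epsilon,\pi,L,\eta$, such that
\[
\lim_{N\to\infty}\PP\big[\cE_{\Nt}>\epsilon\big]=0\qquad\text{for every }t\geq T_\epsilon .
\]
If the inputs take finitely many values, one can take $T_\epsilon=C(1+\log(1/\epsilon))$ with $C=C(\pi,L,\eta)$.
\end{theorem}

\begin{theorem}[The plain network]\label{T:Plain}
Let $\eta=0$. For every $\epsilon\in(0,1)$ and $M\geq0$ there is $T_{\epsilon,M}<\infty$ such that, for every $t>0$,
\[
\lim_{N\to\infty}\PP\Big[\cE_{\Nt}>\epsilon\ \text{ and }\ \#\{k<\Nt:S_k\leq M\}>NT_{\epsilon,M}\Big]=0 .
\]
If the inputs take finitely many values, one can take $T_{\epsilon,M}=C(1+\log(1/\epsilon))$ with $C=C(\pi,L,M)$.
\end{theorem}

In words, a plain network that stays above the Bayes risk spends only a bounded amount of time below any given level of $S$. This excludes, in the large-width limit, both convergence to a suboptimal point and persistent suboptimal oscillation with $S$ bounded.

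\section{On global convergence}\label{S:Global}

We first record that Gaussian weights with a large risk and a small gradient are extremely rare. In the next lemma $W$ and $u$ are treated as free variables. Its proof is in Section \ref{S:Gradient}.

\begin{lemma}\label{L:Gradient}
Let $\epsilon\in(0,1)$. There is $C_1=C_1(\epsilon,\pi,L)$ with the following property. Put
\begin{equation}\label{Eq:Kappa}
\kappa(M,u)=\gamma_{L+1}\exp\Big(-(1+\gamma_L)\big(e^M+\gamma_{L-1}\big)^{C_1}\Big).
\end{equation}
Fix $M\geq1$ and $U>0$. For all large $N$ and every $u\in[-1,U]$, a standard Gaussian $W$ satisfies
\begin{equation}\label{Eq:PL}
\epsilon\leq\cE\leq1\quad\Longrightarrow\quad \sqrt N\,|\nabla_W\cE|\geq c(M,u):=\min\Big\{\kappa(M,u),\frac{\epsilon}{5\sqrt M}\Big\}
\end{equation}
with probability at least $1-e^{-MN}$. If the inputs take finitely many values, the same statement holds with $C_1=C_1(\pi,L)$ and with (\ref{Eq:PL}) replaced by
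\begin{equation}\label{Eq:PLfinite}
\sqrt N\,|\nabla_W\cE|\geq\kappa(M,u)\sqrt{\cE}.
\end{equation}
\end{lemma}

The Liouville theorem carries this bound to the trajectory.

\begin{lemma}\label{L:Transfer}
Fix $T,U,s>0$ and $M\geq1$. With high probability, the following hold for all $k\leq NT$. First, $S_k\geq-s$. Second, if $u_k\in[-1,U]$ and $S_k\leq M-1$, then $\theta_k$ satisfies (\ref{Eq:PL}), or (\ref{Eq:PLfinite}) in the finite case.
\end{lemma}

\begin{proof}
By Lemma \ref{L:Energy} we may restrict to $\theta_k\in\cK_A$. Since $m(\cK_A)\leq2A\sqrt N$, (\ref{Eq:Liouville}) gives
\[
\PP[\Omega_N,\ \theta_k\in\cK_A,\ S_k<-s]\leq2A\sqrt N\,e^{-sN+K\sqrt N}.
\]
Let $\cB$ be the set of $\theta\in\cK_A$ with $u\in[-1,U]$ at which the gradient bound fails. Lemma \ref{L:Gradient} and Fubini's theorem give $m(\cB)\leq2A\sqrt Ne^{-MN}$. Hence
\[
\PP[\Omega_N,\ \theta_k\in\cB,\ S_k\leq M-1]\leq2A\sqrt N\,e^{-N+K\sqrt N}.
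\]
Sum both estimates over $k\leq NT$.
\end{proof}

A gradient bound on a set of steps limits both their number and the distance covered.

\begin{lemma}\label{L:Count}
Assume (\ref{Eq:Energy}), and let $N$ be large in terms of $\epsilon$. Let $\cI$ be a set of indices $k<\lfloor NT\rfloor$ at which $\cE_k\geq\epsilon$.
\begin{itemize}
\item[(a)] If $\sqrt N|\nabla\cE_k|\geq c$ on $\cI$, then $\#\cI\leq N/c^2$ and $\sum_{\cI}|\nabla\cE_k|\leq\sqrt N/c$.
\item[(b)] If $\sqrt N|\nabla\cE_k|\geq c\sqrt{\cE_k}$ on $\cI$, then $\#\cI\leq8N(1+\log(1/\epsilon))/c^2$ and $\sum_{\cI}|\nabla\cE_k|\leq8\sqrt N/c$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_{\cI}|\nabla\cE_k|^2\leq1$. For (b), split $\cI$ into the groups on which $4^{-i-1}<\cE_k\leq4^{-i}$, where $0\leq i\leq\log_4(1/\epsilon)$. Applying (\ref{Eq:Energy}) from the first index of group $i$ bounds the sum of $|\nabla\cE_k|^2$ over that group by $2\cdot4^{-i}$. On the group, $\sqrt N|\nabla\cE_k|\geq c2^{-i-1}$. It therefore has at most $8N/c^2$ elements and contributes at most $4\cdot2^{-i}\sqrt N/c$ to the sum.
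\end{proof}

It suffices to prove both theorems with $\cE_{\Nt}>2\epsilon$ in place of $\cE_{\Nt}>\epsilon$. We work on the events of Lemmas \ref{L:Energy} and \ref{L:Transfer} with $T=t$. By (\ref{Eq:Energy}), $\cE_{\Nt}>2\epsilon$ implies for large $N$ that
\begin{equation}\label{Eq:Stuck}
\epsilon\leq\cE_k\leq1\qquad\text{for all }k\leq Nt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:Plain}]
Here $u_k=0$. Use Lemma \ref{L:Transfer} with $M+1$ in place of $M$, and apply Lemma \ref{L:Count} to $\cI=\{k<\Nt:S_k\leq M\}$. Under (\ref{Eq:Stuck}), this gives $\#\cI\leq N/c(M+1,0)^2$. In the finite case it gives $\#\cI\leq8N(1+\log(1/\epsilon))/\kappa(M+1,0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Global}]
\emph{Step 1: choice of a barrier.} For $U\geq2$ let $M=U/\eta+2$. We claim that, if $U$ is large,
\begin{equation}\label{Eq:Barrier}
\kappa(M,u)\geq1\qquad\text{for all }u\in[U/2,U].
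\end{equation}
For $u\geq0$ the gains are nondecreasing in $\ell$. On this interval we thus have $\gamma_{L-1}\geq e^u\geq e^{U/2}$ and $e^M\leq e^2\gamma_{L-1}^{2/\eta}$. So $(e^M+\gamma_{L-1})^{C_1}$ is bounded by a fixed power of $\gamma_{L-1}$. Since $\gamma_L\geq\exp((\gamma_{L-1}^2-1)/2)$, this power is at most $\gamma_L^{1/2}$ for large $U$. Therefore
\[
\log\kappa(M,u)\geq\tfrac12(\gamma_L^2-1)-2\gamma_L^{3/2}\geq0
\]
for large $U$. Fix $U$ such that (\ref{Eq:Barrier}) holds and
\begin{equation}\label{Eq:U}
U/2>1+5\sqrt{U+2\eta}\,/\epsilon .
\end{equation}
The choice of $U$ and $M$ does not depend on $t$.

\emph{Step 2: the barrier is not crossed.} Since $u_0\to0$ in probability, we may assume $|u_0|\leq\min\{1/2,\eta\}$. Lemma \ref{L:Transfer} with $s=1/(2\eta)$ gives $u_k\geq-1$ for all $k\leq Nt$. Moreover, $u_k\leq U$ implies $S_k\leq M-1$. Hence (\ref{Eq:PL}) holds whenever $u_k\leq U$.

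Assume (\ref{Eq:Stuck}), and suppose that there is a first index $k\leq Nt$ with $u_k>U$. Let $j<k$ be the last index before $k$ with $u_j<U/2$. For $j<i<k$, (\ref{Eq:PL}) and (\ref{Eq:Barrier}) give $\sqrt N|\nabla\cE_i|\geq\epsilon/(5\sqrt M)$. Also $|\nabla\cE_j|\leq1$. By (\ref{Eq:Energy}) and Lemma \ref{L:Count}(a),
\[
\frac U2\leq u_k-u_j\leq\sqrt{\frac\eta N}\Big(\frac{5\sqrt{MN}}{\epsilon}+1+2N^{1/4}\Big)=\frac{5\sqrt{U+2\eta}}{\epsilon}+o(1).
\]
This contradicts (\ref{Eq:U}) for large $N$.

\emph{Step 3: conclusion.} Under (\ref{Eq:Stuck}), we now know that $u_k\in[-1,U]$ for all $k\leq Nt$. Let $c_0>0$ be the minimum of $c(M,\cdot)$ on this interval. Lemma \ref{L:Count}(a) gives $\Nt\leq N/c_0^2$, which is false for $t\geq1+c_0^{-2}$. For such $t$, it follows that $\PP[\cE_{\Nt}>2\epsilon]\to0$.

In the finite case use (\ref{Eq:PLfinite}) and Lemma \ref{L:Count}(b). Condition (\ref{Eq:U}) is replaced by $U/2>1+8\sqrt\eta$, so $U$ and $M$ do not depend on $\epsilon$. Step 3 gives $\Nt\leq8N(1+\log(1/\epsilon))/\kappa_0^2$, where $\kappa_0=\min_{[-1,U]}\kappa(M,\cdot)$.
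\end{proof}

\section{Discussion on the results and their limitations}\label{S:Discussion}

\subsection{The scaling and the movement of the features}

Take $u=0$ and set $\tilde W^\ell=\sqrt N\,W^\ell$ for $2\leq\ell\leq L$. In these variables every sum over hidden units in (\ref{Eq:Net}) carries the factor $1/N$. The recursion (\ref{Eq:SGD}) has learning rate $1$ in the two outer layers and $N$ in the inner ones. These are the normalization and the learning rates of \cite[Section 4.1]{SS} for equal widths. Apart from the activation, the difference lies in the initialization: the entries of $\tilde W^\ell$ have variance $N$, as in \cite{YH}. With i.i.d.\ entries of order one, the inner layers of a deep network are known to degenerate \cite{NP,HCG}.

The next statement confirms that the regime is not a kernel regime. Recall that each $H^\ell$ is a unit vector.

\begin{proposition}\label{P:Features}
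Let $\eta\geq0$ and suppose that $f\neq0$ in $L^2(\pi)$. There are $c,t_0>0$ such that, for each $t\in(0,t_0]$, with high probability
\[
\int\big|H^\ell(x;\theta_{\Nt})-H^\ell(x;\theta_0)\big|\,\pi(dx)\geq ct\qquad\text{for all }\ell=1,\dots,L .
\]
\end{proposition}

\subsection{The role of the activation and of the gains}

To first order, one step of (\ref{Eq:SGD}) changes the log-likelihood ratio with respect to $m$ by $(y-g)(W\cdot\nabla_W-\Delta_W)g$. The operator that appears here is the Ornstein--Uhlenbeck operator. The identities $\sigma''=-\sigma$ and $|\sigma|=|\sigma'|=1$ imply that it acts on a wide network by rescaling the layers, at rates which do not depend on $x$. The gains (\ref{Eq:Gains}) are the integral curve of this rescaling. The gradient step in $u$ therefore records the change of the log-likelihood ratio.

For training to stall, the features must degenerate, and this requires a large likelihood ratio. Then $u$ is large, and Step 1 above shows that the output gain outweighs the degeneration. For a general activation the rescaling rates depend on $x$, and we obtain no such identity.

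\subsection{Limitations}

Theorem \ref{T:Global} concerns the specially designed gains (\ref{Eq:Gains}). For the plain network we do not prove that $S$ stays bounded, so Theorem \ref{T:Plain} is a dichotomy. Both theorems take $N\to\infty$ at fixed $t$, and our constants give no practical bound on the time or the width. Finally, $u$ may become large on hard problems. A large output gain is known to favor kernel-like behavior \cite{COB}, and Proposition \ref{P:Features} does not exclude this at a late stage of training.

\section{Proof of Theorem \ref{T:Liouville}: the change of measure}\label{S:Liouville}

In this section $K$, and the constants in $O(\cdot)$, may depend on $A,T,d,L,\eta$, but not on $N$ or on the sample. They may change from line to line.

\subsection{A Priori Bounds}\label{SS:Apriori}

Let $R^\ell\in\R^{2N\times N}$ be block diagonal with blocks $\sigma'(Z^\ell_j)\in\R^2$. Its columns are orthonormal. The backpropagated vectors $\delta^\ell=\partial g/\partial Z^\ell$ and $\beta^\ell=\partial g/\partial H^\ell$ satisfy
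\begin{equation}\label{Eq:Back}
\delta^{L+1}=N^{-1/2},\qquad\beta^\ell=\gamma_{\ell+1}(W^{\ell+1})^\top\delta^{\ell+1},\qquad\delta^\ell=N^{-1/2}(R^\ell)^\top\beta^\ell .
\end{equation}
We write $\beta^\ell_j,H^\ell_j\in\R^2$ for the blocks belonging to unit $j$, so that $|H^\ell_j|=N^{-1/2}$.

\begin{lemma}\label{L:Derivatives}
On $\cK_A$ we have $|g|+|\partial_ug|+|\beta^\ell|\leq K$ and $|\nabla g|+|\nabla^2g|\leq K/\sqrt N$.
\end{lemma}

\begin{proof}
On $\cK_A$ the gains and their first two $u$-derivatives are bounded. Hence $|Z^\ell|\leq K\sqrt N$, and (\ref{Eq:Back}) gives $|\delta^\ell|\leq K/\sqrt N$ and $|\beta^\ell|\leq K$. This bounds $g$ and $\partial_ug=\sum_\ell(\log\gamma_\ell)'\,\delta^\ell\cdot Z^\ell$.

Let $D$ denote the derivative in $\theta$, and let $v$ be a direction with matrix components $V^\ell$. Then $DH^\ell=N^{-1/2}R^\ell DZ^\ell$ and
\[
DZ^\ell[v]=\gamma_\ell V^\ell H^{\ell-1}+\gamma_\ell W^\ell DH^{\ell-1}[v]+D\gamma_\ell[v]\,W^\ell H^{\ell-1}.
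\]
Since $|D\gamma_\ell|\leq K/\sqrt N$, induction gives $\|DZ^\ell\|\leq K$. Thus $|\nabla g|\leq K/\sqrt N$. Also $|DH^\ell|\leq K$, because $DH^\ell$ has rank at most $N$. Differentiating again and using $\sigma''=-\sigma$,
\begin{align}
D^2g[v,v]={}&-\sum_{\ell=1}^L\sum_{j=1}^N(\beta^\ell_j\cdot H^\ell_j)\big(DZ^\ell_j[v]\big)^2+2\sum_{\ell=1}^{L+1}\gamma_\ell\,\delta^\ell\cdot V^\ell DH^{\ell-1}[v]\notag\\
&+\sum_{\ell=1}^{L+1}\delta^\ell\cdot\Big(2D\gamma_\ell[v]\,D(W^\ell H^{\ell-1})[v]+D^2\gamma_\ell[v,v]\,W^\ell H^{\ell-1}\Big).\label{Eq:Hessian}
\end{align}
In the first sum, the form with index $\ell$ has Frobenius norm at most $\|DZ^\ell\|^2|\beta^\ell|/\sqrt N$. In the second it has Frobenius norm at most $K|\delta^\ell|\,|DH^{\ell-1}|$. Both are $O(N^{-1/2})$. The third sum consists of products of two linear forms, and its norm is $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Energy}]
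A standard Gaussian $p\times q$ matrix has norm greater than $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$ \cite{DS}. Given the other parameters, $g(x;\theta_0)$ is centered Gaussian in $W^{L+1}_0$, with variance $\gamma_{L+1}^2/N$. So with high probability $\theta_0\in\cK_3$ and $\cE_0\leq2/3$. We assume this.

Let $\tau$ be the first $k$ with $\theta_k\notin\cK_{A-1}$. For $k<\tau$ write $\theta_{k+1}-\theta_k=-\nabla\cE_k+\zeta_k$, where $\zeta_k$ is a martingale difference. Both terms are $O(N^{-1/2})$, so the step stays in $\cK_A$. Lemma \ref{L:Derivatives} gives $\|\nabla^2\cE\|\leq K/\sqrt N$ on that set. Hence
\[
\cE_{k+1}-\cE_k=-|\nabla\cE_k|^2+\nabla\cE_k\cdot\zeta_k+O(N^{-3/2}).
\]
Up to step $\tau\wedge NT$, the martingales $\sum\zeta_i$ and $\sum\nabla\cE_i\cdot\zeta_i$ have second moments at most $K$ and $K/N$. By Doob's inequality, with high probability their norms stay below $N^{1/4}$ and $N^{-1/4}$. This proves (\ref{Eq:Energy}) for $k\leq\tau\wedge NT$. For these $k$, the Cauchy--Schwarz inequality gives $|\theta_k-\theta_0|\leq\sqrt{NT}+2N^{1/4}$. So $\theta_k\in\cK_{A-1}$ for large $N$, and therefore $\tau>NT$.
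\end{proof}

\subsection{Bound for $(W\cdot\nabla_W-\Delta_W-\partial_u)g$}

\begin{lemma}\label{L:OU}
For every $M\geq1$ there is $K_M$, independent of $N$ and $x$, such that the set
\[
\mathcal D_x=\Big\{\theta\in\cK_A:\ \big|(W\cdot\nabla_W-\Delta_W-\partial_u)g(x;\theta)\big|>K_M/\sqrt N\Big\}
\]
satisfies $m(\mathcal D_x)\leq2A\sqrt N\,e^{-MN}$.
\end{lemma}

\begin{proof}
Let $a_\ell=(\log\gamma_\ell)'$ and $\chi_\ell=a_{\ell+1}-1$. Differentiating (\ref{Eq:Gains}) gives $a_1=1$ and $a_{\ell+1}=1+\gamma_\ell^2a_\ell$. Equivalently,
\begin{equation}\label{Eq:Chi}
\chi_0=0,\qquad\chi_\ell=\gamma_\ell^2(1+\chi_{\ell-1}).
\end{equation}
We have $\partial_ug=\sum_\ell a_\ell\,W^\ell\cdot\nabla_{W^\ell}g$ and $W^{\ell+1}\cdot\nabla_{W^{\ell+1}}g=\beta^\ell\cdot H^\ell$. Therefore
\[
(\partial_u-W\cdot\nabla_W)g=\sum_{\ell=1}^L\chi_\ell\,\beta^\ell\cdot H^\ell .
\]
If $v$ is the direction of a single weight, only the first sum in (\ref{Eq:Hessian}) remains, since $H^{\ell-1}$ does not depend on $W^\ell$. Summing over these directions gives $\Delta_Wg=-\sum_{\ell,j}(\beta^\ell_j\cdot H^\ell_j)G^\ell_{jj}$, where $G^\ell=D_WZ^\ell(D_WZ^\ell)^\top$. By the Cauchy--Schwarz inequality, on $\cK_A$,
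\begin{equation}\label{Eq:OUerror}
\big|(W\cdot\nabla_W-\Delta_W-\partial_u)g\big|\leq\frac K{\sqrt N}\sum_{\ell=1}^Le_\ell,
\qquad e_\ell^2:=\sum_{j=1}^N\big(G^\ell_{jj}-\chi_\ell\big)^2 .
\end{equation}

Fix $x$ and $|\xi|\leq A\sqrt N$, and let $W$ be standard Gaussian. It remains to bound $\sum e_\ell$ by a constant with probability $1-e^{-MN}$. Since $|H^{\ell-1}|=1$,
\[
G^1=\gamma_1^2I,\qquad G^\ell=\gamma_\ell^2\big(I+J^\ell G^{\ell-1}(J^\ell)^\top\big),\qquad J^\ell=N^{-1/2}W^\ell R^{\ell-1}.
\]
Given $W^1,\dots,W^{\ell-1}$, the entries of $J^\ell$ are i.i.d.\ $\mathcal N(0,1/N)$, because $R^{\ell-1}$ has orthonormal columns. Hence $J^2,\dots,J^L$ are independent Gaussian matrices. Given the earlier ones, each diagonal entry of $J^\ell G^{\ell-1}(J^\ell)^\top$ has mean $N^{-1}\operatorname{tr}G^{\ell-1}$ and variance $2N^{-2}|G^{\ell-1}|^2$. Together with (\ref{Eq:Chi}), this gives
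\[
e_1=0,\qquad\E e_\ell^2\leq\gamma_\ell^4\,\E\big[e_{\ell-1}^2+2\|G^{\ell-1}\|^2\big].
\]
All moments of $\|J^\ell\|$ are bounded in $N$, so $\E e_\ell^2\leq K$. Consequently, for a suitable $K_0$, the set $\mathcal G$ of tuples $(J^2,\dots,J^L)$ with $\|J^\ell\|\leq K_0$ and $e_\ell\leq K_0$ for all $\ell$ has probability at least $1/2$.

By Gaussian concentration \cite{Ledoux}, a standard Gaussian vector lies within distance $s$ of a set of probability at least $1/2$, except with probability $e^{-s^2/2}$. Take $s=\sqrt{2MN}$. With probability at least $1-e^{-MN}$, our tuple is then within Frobenius distance $\sqrt{2M}$ of $\mathcal G$. Each $G^\ell$ is a polynomial in these matrices and their transposes. On sets of bounded operator norm it is thus Lipschitz for the Frobenius norm, uniformly in $N$. So on this event each $e_\ell$ is bounded by a constant depending on $M$. Integration over $\xi$ completes the proof.
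\end{proof}

\subsection{Evolution of the likelihood ratio}

Condition on the entire sequence of samples. Step $k$ of (\ref{Eq:SGD}) is then a deterministic smooth map $\Psi_k(\theta)=\theta+r_k\nabla g$, where $r_k=y_k-g(x_k;\theta)$. Its derivative is
\[
D\Psi_k=I+r_k\nabla^2g-\nabla g\,\nabla g^\top .
\]
By Lemma \ref{L:Derivatives}, $|D\Psi_k-I|\leq K/\sqrt N$ on $\cK_A$. As $\cK_A$ is convex, $\Psi_k$ is injective on it for large $N$. Moreover,
\[
\log\det D\Psi_k=\operatorname{tr}(D\Psi_k-I)+O\big(|D\Psi_k-I|^2\big)=r_k\Delta_Wg+O(N^{-1/2}).
\]

Choose $M=1+TK_1$, where $K_1$ bounds $|r_k\partial_ug|$ on $\cK_A$, and take the sets $\mathcal D_x$ of Lemma \ref{L:OU} for this $M$. Let $\psi(\theta)\propto e^{-|W|^2/2}$ be the density of $m$. On $\cK_A$ we have $\log\psi(\Psi_k\theta)-\log\psi(\theta)=-r_kW\cdot\nabla_Wg+O(1/N)$. Hence
\begin{equation}\label{Eq:OneStep}
\log\frac{\psi(\Psi_k\theta)\det D\Psi_k(\theta)}{\psi(\theta)}=-r_k\,\partial_ug+O(N^{-1/2})\qquad\text{on }\cK_A\setminus\mathcal D_{x_k}.
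\end{equation}

Let $\mathcal O_k$ be the set of $\theta_0$ for which $\theta_i\in\cK_A\setminus\mathcal D_{x_i}$ for all $i<k$. On $\mathcal O_k$, for $k\leq NT$,
\begin{equation}\label{Eq:Telescope}
\sum_{i<k}r_i\,\partial_ug(x_i;\theta_i)=NS_k+O(1).
\end{equation}
Indeed, if $\eta>0$, then $u_{i+1}-u_i=(\eta/N)r_i\partial_ug$ exactly. If $\eta=0$, then $a_\ell=\ell$ and
\[
\tfrac12\big(|W^\ell_{i+1}|^2-|W^\ell_i|^2\big)=r_i\,W^\ell_i\cdot\nabla_{W^\ell}g+O(1/N).
\]
Adding (\ref{Eq:OneStep}) over the steps, we obtain on $\mathcal O_k$ the identity
\[
\psi(\theta_k)\det\frac{\partial\theta_k}{\partial\theta_0}=\psi(\theta_0)\exp\big(-NS_k+O(\sqrt N)\big).
\]
The map $\theta_0\mapsto\theta_k$ is injective on $\mathcal O_k$, and the density of $\theta_0$ is at most $\psi$. A change of variables gives
\begin{equation}\label{Eq:Stopped}
\E\big[\one_{\mathcal O_k}(\theta_0)\one_\cB(\theta_k)e^{-NS_k}\bigm|\text{samples}\big]
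\leq e^{K\sqrt N}\int_{\mathcal O_k}\one_\cB(\theta_k)\psi(\theta_k)\det\frac{\partial\theta_k}{\partial\theta_0}\,d\theta_0
\leq e^{K\sqrt N}m(\cB).
\end{equation}

Finally we remove the stopping. By (\ref{Eq:Telescope}), $NS_k\leq(M-1)N+O(1)$ on $\mathcal O_k$. Taking $\cB=\mathcal D_{x_k}$ in (\ref{Eq:Stopped}) yields
\[
\PP\big[\theta_0\in\mathcal O_k,\ \theta_k\in\mathcal D_{x_k}\big]\leq2A\sqrt N\,e^{-N+K\sqrt N}.
\]
Let $\Omega_N$ be the event that $\theta_k\in\cK_A\setminus\mathcal D_{x_k}$ for all $k\leq NT$. The last bound, summed over $k$, and Lemma \ref{L:Energy} show that $\PP(\Omega_N)\to1$. Now (\ref{Eq:Liouville}) follows from (\ref{Eq:Stopped}). \qed

\section{Proof of Lemma \ref{L:Gradient}: non-degeneracy of the features}\label{S:Gradient}

\subsection{A small-value estimate}

In \cite{SS}, richness of the features comes from the identity theorem for analytic functions. We need a quantitative version which is uniform in the width. It rests on two published inequalities.

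\medskip\noindent
\emph{Kovrijkine} \cite[Lemma 1]{Kov}. Let $\phi$ be analytic in $\{|s|<5\}$, with $|\phi(0)|\geq1$ and $|\phi|\leq Q$ on $\{|s|\leq4\}$. Let $I\ni0$ be a real interval of length one, and let $E\subset I$ have measure $|E|>0$. Then $\sup_I|\phi|\leq(C_0/|E|)^{\log_2Q}\sup_E|\phi|$, with an absolute constant $C_0\geq1$.

\medskip\noindent
\emph{Nazarov, Sodin and Volberg} \cite[Section 1]{NSV}. Let $\nu$ be a probability measure on $\R^n$ with log-concave density. Let $F$ be convex with $\nu(F)>0$, let $E\subset F$ be closed, and let $\lambda>1$. Let $E_\lambda$ be the set of $z\in E$ such that $E$ covers at least the fraction $1-1/\lambda$ of every segment in $F$ containing $z$. Then $\nu(E_\lambda)/\nu(F)\leq(\nu(E)/\nu(F))^\lambda$.

\begin{lemma}\label{L:Small}
There is $C=C(d)$ such that the following holds for $B\geq2$ and $1/B\leq\gamma\leq e^B$. Let $H:\Sp^{d-1}\to\Sp^{n-1}$ be $B$-Lipschitz, let $\int|r|\,d\pi\leq2$, and put
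\[
\Phi(z)=\int r(x)e^{iz\cdot H(x)}\pi(dx).
\]
Suppose that $|\Phi(v)|\geq e^{-B}$ for some $v\in\R^n$ with $|v|\leq B$. Then a standard Gaussian $w\in\R^n$ satisfies
\[
\PP\Big[|\Phi(\gamma w)|<\exp\big(-C(1+\gamma)B^3\big)\Big]\leq\frac1B .
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $d$. Let $\|z\|_H=\sup_x|z\cdot H(x)|$. For $k\geq0$, let $p_k(x)$ be a nearest point to $x$ in a $2^{-k}$-net of the sphere of size at most $C2^{kd}$. Telescoping along $H(p_k(x))$ gives $H(x)=\sum_{k\geq0}h_k(x)$. Here $h_k$ takes at most $C4^{kd}$ values, each of length at most $CB2^{-k}$. The usual bound for Gaussian maxima gives
\begin{equation}\label{Eq:Sup}
\E\|w\|_H\leq\sum_kCB2^{-k}\sqrt{1+k}\leq CB .
\end{equation}
If $|w\cdot h_k(x)|\leq s2^{-k/2}/4$ for all $k$ and $x$, then $\|w\|_H\leq s$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With $q=4d+2$, we have $-\log\PP[|w_1|\leq s]\leq Cs^{-q}$ for all $s>0$. Thus
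\begin{equation}\label{Eq:Ball}
-\log\PP\big[\|w\|_H\leq s\big]\leq C\sum_k4^{kd}2^{-kq/2}(B/s)^q\leq C(B/s)^q .
\end{equation}

Let $\nu$ be the law of $\gamma w$, and let $V=\{z:\|z-v\|_H\leq e^{-B}/4\}$. On $V$ we have $|\Phi|\geq e^{-B}/2$. Translating a symmetric set by $v$ multiplies its $\nu$-measure by at least $e^{-|v|^2/(2\gamma^2)}$. So (\ref{Eq:Ball}) gives $\nu(V)\geq\exp(-e^{C_2B})$ for some $C_2=C_2(d)$.

Let $F=\{\|z\|_H\leq\rho\}$ with $\rho=C(1+\gamma)B^2$. For $C$ large, $V\subset F$, and $\nu(F)\geq1-1/(2B)$ by (\ref{Eq:Sup}). Put $\lambda=2Be^{C_2B}$.

Consider a segment in $F$ through a point $z_0\in V$. Write it as $\{z_0+sz_1:s\in I\}$, where $I\ni0$ has length one and $\|z_1\|_H\leq2\rho$. The entire function $\phi(s)=2e^B\Phi(z_0+sz_1)$ satisfies $|\phi(0)|\geq1$, and $|\phi|\leq4e^{B+8\rho}$ for $|s|\leq4$. By Kovrijkine's inequality, its supremum over any subset of $I$ of measure at least $1/\lambda$ is at least $e^{-C\rho B}$. Take $\tau=\exp(-C(1+\gamma)B^3)$ with $C$ large enough. Then $\{|\Phi|<\tau\}$ covers less than the fraction $1/\lambda$ of the segment.

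Hence $V\subset E_\lambda$ for $E=F\cap\{|\Phi|\geq\tau\}$. The inequality of Nazarov, Sodin and Volberg gives
\[
\nu(E)\geq\nu(F)\,\nu(V)^{1/\lambda}\geq\Big(1-\frac1{2B}\Big)e^{-1/(2B)}\geq1-\frac1B . \qedhere
\]
\end{proof}

\subsection{Propagation through the layers}

Let $\cR$ be a set of real functions with $\|r\|_{L^2(\pi)}\leq2$. Call it \emph{admissible} if there is $B_0$ such that every $r\in\cR$ satisfies $|\int re^{iv\cdot x}d\pi|\geq e^{-B_0}$ for some $|v|\leq B_0$.

\begin{lemma}\label{L:Layers}
Let $\cR$ be admissible. There is $C_1=C_1(B_0,d,L)$ with the following property. Fix $M\geq1$ and $U>0$. For all large $N$ and every $u\in[-1,U]$, with probability at least $1-e^{-MN}$, a standard Gaussian $W$ satisfies
\[
\max_\ell\|W^\ell\|\leq5\sqrt{MN}\qquad\text{and}\qquad\gamma_{L+1}\Big|\int rH^L\,d\pi\Big|\geq\kappa(M,u)\quad\text{for all }r\in\cR .
\]
\end{lemma}

\begin{proof}
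The bound on the operator norms fails with probability at most $(L+1)e^{-2MN}$. Put $b=e^M+\gamma_{L-1}$. The gains are at most one if $u\leq0$, and nondecreasing in $\ell$ if $u\geq0$. Hence $\gamma_\ell\leq b$ for $\ell\leq L-1$, and $e^{-3/2}\leq\gamma_\ell\leq e^{2b^2}$ for $\ell\leq L$.

When the norm bound holds, layer $\ell$ multiplies Lipschitz constants by at most $5\sqrt M\gamma_\ell$. So we can choose $B_1=b^C$, with $C=C(B_0,d,L)$, such that $H^0,\dots,H^{L-1}$ are then $B_1$-Lipschitz and
\[
B_1\geq\max\{B_0,e^{6M},2b^2\}.
\]

Fix $r\in\cR$. We define $B_1\leq B_2\leq\dots\leq B_L$ inductively. Let $\mathcal P_\ell$ be the event that $H^{\ell-1}$ and $r$ satisfy the hypotheses of Lemma \ref{L:Small} with $B=B_\ell$. This event depends only on $W^1,\dots,W^{\ell-1}$, and $\mathcal P_1$ always holds. Let $w_1,\dots,w_N$ be the rows of $W^\ell$. Since $r$ is real,
\[
\Big|\int rH^\ell d\pi\Big|^2=\frac1N\sum_{j=1}^N\Big|\int re^{i\gamma_\ell w_j\cdot H^{\ell-1}}d\pi\Big|^2 .
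\]
Let $\tau_\ell=\exp(-C(1+\gamma_\ell)B_\ell^3)$ be the threshold in Lemma \ref{L:Small}. Condition on lower layers for which $\mathcal P_\ell$ holds. The $N$ summands are then independent, and each is below $\tau_\ell^2$ with probability at most $e^{-6M}$. Half or more of them are below $\tau_\ell^2$ with probability at most $2^Ne^{-3MN}\leq e^{-2MN}$. Outside that event,
\[
\Big|\int rH^\ell d\pi\Big|\geq s:=\tau_\ell/2 .
\]
Let $v$ have length $s$ and the direction of $\int rH^\ell d\pi$. From $|\sin z-z|\leq|z|^3/6$ we get
\[
\int r\sin(v\cdot H^\ell)\,d\pi\geq s^2-s^3/3\geq s^2/2 .
\]
For $\ell<L$, this and the norm bound imply $\mathcal P_{\ell+1}$, with $B_{\ell+1}=C'(1+\gamma_\ell)B_\ell^3$ and $C'=C'(d)$.

Only $\gamma_1,\dots,\gamma_{L-1}$ enter this recursion, so $B_L$ is at most a fixed power of $b$. We conclude that, for a suitable $C_1$, the event
\[
\max_\ell\|W^\ell\|\leq5\sqrt{MN}\quad\text{and}\quad\Big|\int rH^Ld\pi\Big|<2\omega(u),\qquad\omega(u):=\exp\big(-(1+\gamma_L)b^{C_1}\big),
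\]
has probability at most $Le^{-2MN}$.

It remains to make the estimate uniform in $r$. Under the norm bound, $H^L$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(M,U,L)$. Let $\|r\|_*=\sup_h|\int rh\,d\pi|$, where $h$ ranges over the $\Lambda$-Lipschitz functions on the sphere with $|h|\leq1$. Testing against unit vectors shows that $|\int rH^Ld\pi|\leq\|r\|_*$. By the Arzel\`a--Ascoli theorem, $\cR$ is totally bounded for $\|\cdot\|_*$. Choose a finite net in $\cR$ of mesh $\min_{[-1,U]}\omega$. Its size $n_*$ does not depend on $N$. A union bound over the net proves the claim with failure probability $(L+1+Ln_*)e^{-2MN}$, which is at most $e^{-MN}$ for large $N$.
\end{proof}

\subsection{Lower bound for the gradient}

Let $r=f-g$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. We have
\begin{equation}\label{Eq:LastLayer}
\sqrt N\,|\nabla_{W^{L+1}}\cE|=\gamma_{L+1}\Big|\int rH^Ld\pi\Big|,\qquad W^{L+1}\cdot\nabla_{W^{L+1}}\cE=-\langle r,g\rangle .
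\end{equation}
Take $\cR=\{h:\|h\|_{L^2(\pi)}\leq2,\ \langle h,f\rangle\geq\epsilon\}$. By the Stone--Weierstrass theorem, some finite sum $p=\sum_jc_je^{iv_j\cdot x}$ is within $\epsilon/4$ of $f$ in $L^2(\pi)$. Then $|\int hp\,d\pi|\geq\epsilon/2$ for all $h\in\cR$, so $\cR$ is admissible.

Work on the event of Lemma \ref{L:Layers}, and suppose $\epsilon\leq\cE\leq1$. Since $\langle r,f\rangle-\langle r,g\rangle=2\cE$, either $r\in\cR$ or $|\langle r,g\rangle|\geq\epsilon$. In the first case, the first identity in (\ref{Eq:LastLayer}) gives the lower bound $\kappa(M,u)$. In the second case, the second identity and $|W^{L+1}|\leq5\sqrt{MN}$ give the lower bound $\epsilon/(5\sqrt M)$. This proves (\ref{Eq:PL}).

If the inputs take finitely many values, let $\cR$ be the unit sphere of $L^2(\pi)$. It is admissible because $h\mapsto\sup_{|v|\leq1}|\int he^{iv\cdot x}d\pi|$ is a norm on this finite-dimensional space. Lemma \ref{L:Layers} and (\ref{Eq:LastLayer}) now give (\ref{Eq:PLfinite}) by homogeneity. \qed

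\section{Conclusions and future work}\label{S:Conclusions}

For wide deep Fourier networks, the volume contracted by SGD is determined to leading order by the current and initial parameters. This supplies a quantitative substitute for the density hypothesis of \cite{SS}. It shows that the plain network can fail only through growth of its weights, and that one suitably designed trainable scalar removes this last possibility.

Three questions remain open. The first is whether the plain network can in fact stall with $S\to\infty$, and whether this can be excluded for generic data. The second is whether a one-sided version of Theorem \ref{T:Liouville} holds for deep networks with other activations, since an upper bound on the likelihood ratio is all that is used. The third is to find classes of targets for which the required width and time are polynomial and $u$ remains small.

\appendix

\section{Movement of the Features, Proposition \ref{P:Features}}

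We use Lemma \ref{L:Energy} with $T=1$, together with the bounds $\theta_0\in\cK_3$ and $|\sum_i\zeta_i|\leq N^{1/4}$ from its proof. Terms $o(1)$ tend to zero in probability.

\subsection{Continuity of the gradient}

We claim that, with high probability, every $\theta\in\cK_A$ with $s=|\theta-\theta_0|/\sqrt N\leq1$ satisfies
\begin{equation}\label{Eq:Holder}
\sqrt N\,|\nabla\cE(\theta)-\nabla\cE(\theta_0)|\leq K\sqrt s .
\end{equation}
Let $q_\ell(x)=N\sum_j|\beta^\ell_j(x;\theta_0)|^4$. For fixed $x$, the vector $\delta^{\ell+1}$ depends on $W^{\ell+1}$ only through $W^{\ell+1}H^\ell$. Gaussian conditioning therefore gives, at $\theta_0$, the representation
\[
\beta^\ell=(\delta^{\ell+1}\cdot Z^{\ell+1})H^\ell+\gamma_{\ell+1}|\delta^{\ell+1}|\big(I-H^\ell(H^\ell)^\top\big)w,
\]
with $w$ standard Gaussian in $(\R^2)^N$. On $\{\theta_0\in\cK_3\}$ it follows that $q_\ell(x)\leq K(1+N^{-1}\sum_j|w_j|^4)$. The law of large numbers in $L^1$ and Fubini's theorem give $\int q_\ell\,d\pi\leq K$ with high probability.

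Between $\theta_0$ and $\theta$, the quantities $N^{-1/2}Z^\ell$, $N^{-1/2}W^\ell$, $H^\ell$, $\gamma_\ell$ and $a_\ell$ change by at most $Ks$. In (\ref{Eq:Back}) the only other change comes from $R^\ell$. With the subscript $0$ denoting values at $\theta_0$,
\[
\big|(R^\ell-R^\ell_0)^\top\beta^\ell_0\big|^2\leq2\sum_j|Z^\ell_j-Z^\ell_{0,j}|\,|\beta^\ell_{0,j}|^2\leq Ks\sqrt{q_\ell(x)} .
\]
Downward induction gives $\sqrt N|\delta^\ell-\delta^\ell_0|\leq K\sqrt s\,(1+\sum_iq_i(x)^{1/4})$. Since $\nabla_{W^\ell}g=\gamma_\ell\delta^\ell(H^{\ell-1})^\top$ and $\partial_\xi g=\sqrt{\eta/N}\sum_\ell a_\ell\,\delta^\ell\cdot Z^\ell$, integration in $x$ proves (\ref{Eq:Holder}).

\subsection{The initial gradient}

Both $g$ and $\partial_ug$ are linear in $W^{L+1}$, with coefficient vectors of length $O(N^{-1/2})$. So both tend to zero at $\theta_0$, and $\sqrt N\partial_\xi\cE(\theta_0)=o(1)$.

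For the first layer we use the standard computation of the initial tangent kernel \cite{JGH,Yang}. Fix $x,x'$, and mark quantities evaluated at $x'$ by a prime. Let $k_0=x\cdot x'$ and $k_\ell=e^{k_{\ell-1}-1}$. The gains tend to one, and the law of large numbers gives
\[
N^{-1}\operatorname{tr}\big(R^\ell(R'^\ell)^\top\big)=H^\ell\cdot H'^\ell=N^{-1}\sum_j\cos(Z^\ell_j-Z'^\ell_j)=k_\ell+o(1).
\]
The projections of $\beta^\ell$ and $\beta'^\ell$ on the span of $H^\ell,H'^\ell$ are $o(1)$, again by linearity in $W^{L+1}$. Condition on the other layers and on the action of $W^{\ell+1}$ on this span. Up to $o(1)$ in norm, $\beta^\ell$ and $\beta'^\ell$ are then jointly Gaussian, with i.i.d.\ pairs of coordinates of covariance $\delta^{\ell+1}\cdot\delta'^{\ell+1}$. Thus $N\delta^\ell\cdot\delta'^\ell=k_\ell\,N\delta^{\ell+1}\cdot\delta'^{\ell+1}+o(1)$. By bounded convergence,
\[
N|\nabla_{W^1}\cE(\theta_0)|^2=c_1+o(1),\qquad c_1=\iint f(x)f(x')\prod_{\ell=0}^Lk_\ell\;\pi(dx)\pi(dx').
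\]
The product is a power series $\sum_{n\geq1}b_n(x\cdot x')^n$ with every $b_n>0$. So $c_1=\sum_{n\geq1}b_n|\int f\,x^{\otimes n}d\pi|^2$. Monomials of positive degree span a dense subspace of $C(\Sp^{d-1})$, because $|x|^2=1$. Since $f\neq0$, we get $c_1>0$.

\subsection{Movement of each layer}

Let $n=\Nt$ with $t$ small. For $k\leq n$ we have $|\theta_k-\theta_0|\leq Kt\sqrt N$. By (\ref{Eq:Holder}),
\[
N^{-1/2}\big|\theta_n-\theta_0+n\nabla\cE(\theta_0)\big|\leq Kt^{3/2}+o(1).
\]
In particular, $|u_n-u_0|\leq Kt^{3/2}+o(1)$. Let $\hat\theta\in\cK_A$ take $W^1,\dots,W^\ell$ from $\theta_n$ and all other parameters from $\theta_0$. The last display and (\ref{Eq:Holder}) give
\[
\cE(\theta_0)-\cE(\hat\theta)\geq n\sum_{i\leq\ell}|\nabla_{W^i}\cE(\theta_0)|^2-Kt^{3/2}-o(1)\geq c_1t-Kt^{3/2}-o(1).
\]
The two networks agree above layer $\ell$. Hence the left side is at most $K\int|H^\ell(x;\hat\theta)-H^\ell(x;\theta_0)|\,\pi(dx)$. Finally, $|H^\ell(x;\hat\theta)-H^\ell(x;\theta_n)|\leq K|u_n-u_0|$. The proposition follows by taking $t_0$ small. \qed

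\end{document}
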